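\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Separating clustering from heteroscedasticity]{Separating clustering from heteroscedasticity in time series with proportional tails: rank estimators for the cluster size distribution and the extremal index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Extreme values may bunch together because they are serially dependent, or because their frequency changes over time. We show that ranks and block labels suffice to separate the two effects. The marginal tails are assumed proportional, and the standardized series stationary and geometrically $\beta$-mixing, with polynomial rates in the tail and cluster approximations. From $k$ blocks, cluster size probabilities and the extremal index are estimated with error $O(k^{-1/2})$ plus a remainder. The remainder is negligible if the range of the frequency and its variation within blocks are sufficiently small relative to the block length. No smoothness or ergodicity of the frequency is needed. A grouped version is then asymptotically normal for suitable group sizes, with estimable covariance. In contrast, if $k$ is of smaller order than the block length, no estimator based only on a fixed number of top order statistics per block is uniformly $\sqrt k$-consistent for the cluster size distribution, even if the frequency varies by at most a factor of two.
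\end{abstract}

\maketitle

\section{Introduction}

The tendency of large values of a stationary time series to occur in groups is measured by the extremal index $\theta$ and the limiting cluster size distribution $\pi$ \citep{HHL88}. Classical estimators first identify the clusters, which requires a threshold and a separation length \citep{Hsi91}. \citet{Rob09} avoided this step by inverting the compound Poisson law of the number of exceedances in a block. \citet{BJ22} removed the threshold as well. They count the observations in one block that exceed the maximum of another, and show that the limit law of this count determines $\pi$ and does not involve $\theta$. Their estimator depends only on the block length, and converges at rate $\sqrt k$ in the number of blocks.

The extremal index drops out because the two blocks produce extremes at the same rate. Trends, climate oscillations and volatility regimes destroy this symmetry. A block with a high rate then resembles a block containing a cluster, and clustering is reported even for independent observations, see \eqref{eq:confound}. This is an instance of the problem of true and apparent contagion \citep{Fel43}: the same count distribution can be both compound Poisson and mixed Poisson.

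The standard model for a changing frequency of extremes is the proportional tails model of \citet{EHZ16}. \citet{BJ24} extended it to serially dependent data and constructed a consistent estimator of $\theta$. In both papers the frequency, or \emph{scedasis}, is a fixed continuous function of rescaled time. Neighbouring blocks are then asymptotically identically distributed, which excludes irregular year-to-year variation.

The question addressed here is whether $\pi$ can still be estimated at rate $\sqrt k$, from ranks and block labels alone, when each block has its own unknown rate. The answer is positive, and the estimator is simple. If $R_{i,j}$ is the rank, from the top and in the whole sample, of the $j$th largest observation in block $i$, then
\[
\hat\pi(1)=\frac1k\sum_{i=1}^k\log\frac{R_{i,2}}{R_{i,1}} .
\]
The other probabilities, and $\theta$, are obtained from the subsequent logarithmic spacings.

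We assume proportional tails, geometric $\beta$-mixing, and polynomial rates in the tail and cluster approximations. The error for a sample of size $n$ is then $O(k^{-1/2}+\Delta\log^7n)$, with a constant that does not depend on the scedasis (Theorem~\ref{thm:risk}). The quantity $\Delta$ compares the range of the scedasis, and its variation within blocks, with the block length $b$. It does not involve the order in which strong and weak blocks occur. If the remainder is negligible, averaging over sufficiently large groups of blocks gives asymptotic normality and a consistent covariance estimator (Theorem~\ref{thm:clt}).

Two lower bounds complement these results. The disjoint blocks estimator of \citet{BJ22} for $\pi(m)$ uses only the $m+1$ largest values of each block. For $k=o(b)$, no method confined to a fixed number of such values estimates $\pi(1)$ at rate $\sqrt k$ uniformly over scedasis sequences between $1$ and $2$. If the range may grow polynomially in $k$, no such method can even distinguish clustering from independence (Theorem~\ref{thm:top}). The additional information in the pooled ranks is therefore essential. Moreover, when the approximation rates are linear, no estimator at all avoids an error of order $\Delta$ (Theorem~\ref{thm:delta}).

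Several ingredients have antecedents. Ranks of block maxima are used to estimate $\theta$ for stationary series by \citet{Nor15} and \citet{BB18}, and their logarithms by \citet{BJ20}. The means of our spacings form a harmonic renewal measure in the sense of \citet{GOT82}. The mean of the first spacing can be read off from the top-two limit laws studied by \citet{BH25}. Theorem~\ref{thm:top} is related to the failure of identification, and of positive information, in mixed proportional hazards models \citep{Rid90,Hah94}.

Section~\ref{sec:def} defines the estimators, Section~\ref{sec:cond} lists the assumptions, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proofs} from a non-asymptotic expansion for rank spacings, which is stated in Section~\ref{sec:spac} and proved in Section~\ref{sec:spacproof}. The appendix contains two auxiliary lemmas.

\section{Mathematical preliminaries and definition of estimators}\label{sec:def}

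Let $X_1,\dots,X_n$, $n\ge3$, have continuous distribution functions $F_1,\dots,F_n$, which may depend on $n$. As in \citet{BJ24}, the variables $U_t=1-F_t(X_t)$ are assumed to form part of a stationary sequence. The targets are the extremal index $\theta$ and the cluster size distribution $\pi$ of the small values of $(U_t)$. Thus, as $b\to\infty$, the law of $\sum_{t=1}^b\I(U_t\le s/b)$ converges to
\[
p^{(s)}(m)=\sum_{j=0}^m e^{-\theta s}\frac{(\theta s)^j}{j!}\pi^{*j}(m),\qquad m\ge0 .
\]

Write $I_i=\{(i-1)b+1,\dots,ib\}$ for the $i$th block. To motivate the estimators, suppose that levels are indexed by $v>0$ in such a way that the number $N_i(v)$ of exceedances in $I_i$ has exactly the law $p^{(\lambda_iv)}$. For independent blocks, the probability that exactly one observation in $I_{i'}$ exceeds the maximum over $I_i$ is
\begin{equation}\label{eq:confound}
\int_0^\infty p^{(\lambda_{i'}v)}(1)\,\theta\lambda_ie^{-\theta\lambda_iv}\,dv
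=\pi(1)\frac{\lambda_i\lambda_{i'}}{(\lambda_i+\lambda_{i'})^2}.
\end{equation}
\citet{BJ22} estimate $\pi(1)$ by four times the empirical version of this probability. The result is too small whenever $\lambda_i\neq\lambda_{i'}$ and $\pi(1)>0$.

We replace the exponential weight in \eqref{eq:confound} by the scale invariant measure $dv/v$. If $T_{i,j}=\inf\{v:N_i(v)\ge j\}$, then, for $m\ge1$,
\begin{equation}\label{eq:h}
\E\log\frac{T_{i,m+1}}{T_{i,m}}
=\int_0^\infty p^{(\lambda_iv)}(m)\frac{dv}v
=\sum_{j=1}^m\frac{\pi^{*j}(m)}j=:h(m).
\end{equation}
Both $\theta$ and $\lambda_i$ have disappeared. With $\Pi(x)=\sum_m\pi(m)x^m$ we have $\sum_mh(m)x^m=-\log\{1-\Pi(x)\}$, and differentiation gives
\begin{equation}\label{eq:rec}
\pi(m)=h(m)-\frac1m\sum_{j=1}^{m-1}j\,h(j)\,\pi(m-j).
\end{equation}

The scale $v$ is unknown, but it is needed only up to a factor. Since the expected total number of exceedances is proportional to $v$, pooled ranks can take its place. Let $n=kb$. Rank all observations in decreasing order, breaking ties by time, and let $R_{i,1}<\dots<R_{i,b}$ be the ranks in block $i$. These do not depend on the order of the observations within a block. For $m<b$, put
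\begin{equation}\label{eq:hhat}
\hat h(m)=\frac1k\sum_{i=1}^k\log\frac{R_{i,m+1}}{R_{i,m}},
\end{equation}
and define $\hat\pi(m)$ by the recursion \eqref{eq:rec} with $\hat h$ in place of $h$.

Under the conditions below, $\log\theta=\sum_{m\ge1}\{h(m)-1/m\}$. We sum this series by Euler's method, which converges geometrically even if $\pi$ is periodic. With $M=\lceil\log^2n\rceil$, assumed smaller than $b$, let
\begin{equation}\label{eq:thetahat}
\log\hat\theta=2^{-M}\sum_{j=0}^M\binom Mj\sum_{m=1}^j\Big\{\hat h(m)-\frac1m\Big\}.
\end{equation}
The block length is the only parameter to be chosen in \eqref{eq:hhat} and \eqref{eq:thetahat}.

For inference we use batch means. Take $G$ groups of $K$ consecutive blocks from the sample, with one unused block between successive groups, and put $k=GK$. Fix $m$, and let
\[
\eta=(h(1),\dots,h(m),\log\theta)^\top,\qquad \psi=(\pi(1),\dots,\pi(m),\theta)^\top .
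\]
By \eqref{eq:rec}, $\psi=\Phi(\eta)$ for a known smooth map $\Phi$. Let $\hat\eta_g$ be the estimator of $\eta$ computed from group $g$ alone, with ranks taken within that group and with $M$ as above. Define $\bar\eta=G^{-1}\sum_g\hat\eta_g$ and
\[
\hat\psi=\Phi(\bar\eta),\quad
\hat\Sigma=\frac KG\sum_{g=1}^G(\hat\eta_g-\bar\eta)(\hat\eta_g-\bar\eta)^\top,\quad
\hat\Gamma=\Phi'(\bar\eta)\hat\Sigma\,\Phi'(\bar\eta)^\top .
\]

\section{Regularity conditions}\label{sec:cond}

Fix $A\ge1$ and $\rho\in(0,1]$. The first condition concerns only the stationary sequence. Let $\beta(d)$ be the $\beta$-mixing coefficient between $(U_t)_{t\le0}$ and $(U_t)_{t\ge d}$.

\begin{cond}[Serial dependence]\label{c:dep}
There are $\theta\in(0,1]$ and a probability distribution $\pi$ on $\{1,2,\dots\}$ such that, for all integers $d\ge1$ and all $p\in(0,1]$,
\begin{enumerate}
\item[(i)] $\beta(d)\le Ae^{-d/A}$;
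\item[(ii)] $\PP(U_d\le p\mid U_0\le p)\le A(e^{-d/A}+p^\rho)$;
\item[(iii)] with $\bar\pi(m)=\sum_{j>m}\pi(j)$,
\[
\sum_{m\ge0}\Big|\PP\Big(\sum_{t=1}^d\I(U_t\le p)=m\Bigm|U_0\le p\Big)-\theta\bar\pi(m)\Big|\le A(e^{-d/A}+dp^\rho).
\]
\end{enumerate}
\end{cond}

Part (iii) is the runs characterization of $\pi$ \citep{Per94} with a rate, and it replaces a bias assumption. Letting $p\to0$ shows that $\theta\sum_mm\pi(m)=1$, that $\pi$ has an exponentially decreasing tail, and that $\theta(d+1)\ge1-Ae^{-d/A}$. Hence $1/\theta$ is bounded in terms of $A$. Lemma~\ref{lem:cp} confirms that $\theta$ and $\pi$ are the objects of Section~\ref{sec:def}. Part (i) is stronger than the polynomial mixing rate in \citet{BJ22}.

\begin{cond}[Proportional tails on a stretch of blocks]\label{c:tail}
There are numbers $c_t>0$ and a positive, strictly decreasing function $\varphi$, defined on an interval containing the observations, such that for all $t$ in the stretch
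\[
\big|\PP(\varphi(X_t)\le v)-c_tv\big|\le A(c_tv)^{1+\rho},\qquad v>0 .
\]
\end{cond}

Both $\varphi$ and the scedasis $(c_t)$ are unknown and may depend on $n$. For a stretch of $K$ consecutive blocks, let $c^*$ be the largest $c_t$ in the stretch, and put
\begin{equation}\label{eq:delta}
\lambda_i=\sum_{t\in I_i}c_t,\quad
\delta_i=\frac1{\lambda_i}\Big(c^*+\sum_{t,t+1\in I_i}|c_{t+1}-c_t|\Big),\quad
\Delta=\frac1K\sum_{i=1}^K(\delta_i\wedge1)^\rho .
\end{equation}
Always $\delta_i\ge1/b$, with equality if the scedasis is constant.

\begin{ex}
Let $X_t=\sigma_tY_t$, where $(Y_t)$ is positive and stationary with $\PP(Y_0>x)=c_0x^{-\kappa}\{1+O(x^{-\kappa\rho})\}$. Condition~\ref{c:tail} holds with $\varphi(x)=c_0x^{-\kappa}$ and $c_t=\sigma_t^\kappa$. Suppose that $c_t$ is the product of a block effect $\nu_i$ and a seasonal pattern which is bounded away from $0$ and $\infty$ and has bounded variation in each block. Then
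\[
\Delta=O\Big(\Big\{\frac1b\,\frac{\max_i\nu_i}{\min_i\nu_i}\Big\}^\rho\Big).
\]
Apart from their range, the $\nu_i$ are unrestricted. By conditioning, they may also be random, with any joint law, if they are independent of $(Y_t)$.
\end{ex}

\begin{ex}
Let $Y_t=a_tY_{t-1}+e_t$ be a stationary, geometrically $\beta$-mixing Markov chain with continuous margins and i.i.d.\ nonnegative coefficients $(a_t,e_t)$. Suppose that $\E a_1^{\kappa/2}<1$ and $\PP(Y_0>x)=c_0x^{-\kappa}\{1+O(x^{-\eps})\}$ for some $\kappa,\eps>0$; see \citet{Gol91} for such expansions. Write $Y_t=a_1\cdots a_tY_0+Y_t'$, where $0\le Y'_t\le Y_t$ and $Y_t'$ is independent of $Y_0$. Outside an event of probability $O(dx^{-\kappa/2})$, we have $Y'_t\le\sqrt x$ for all $t\le d$. Given $Y_0>x$, the variable $Y_0/x$ is within Kolmogorov distance $O(x^{-\eps})$ of a Pareto variable $W$ with index $\kappa$. So the pattern of exceedances at times $1,\dots,d$ is within total variation distance $O(dx^{-\eps'})$ of $(\I(a_1\cdots a_tW>1))_{t\le d}$, for some $\eps'>0$. For a single time the factor $d$ is not needed. Since $\PP(a_1\cdots a_tW>1)\le2(\E a_1^{\kappa/2})^t$, Condition~\ref{c:dep} holds for some $\rho>0$, with the values of $\theta$ and $\pi$ in \citet{Per94}. For the ARMAX process with Fr\'echet innovations, sums become maxima, and the same argument gives $\rho=1$.
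\end{ex}

\section{Main results}\label{sec:main}

The first result is a finite-sample bound that holds uniformly in the scedasis.

\begin{thm}\label{thm:risk}
Let $n=kb$. Suppose that Condition~\ref{c:dep} holds, and that Condition~\ref{c:tail} holds on the whole sample. Then, for $1\le m<b$,
\[
\E\big[|\hat\pi(m)-\pi(m)|\wedge1\big]\le C\big(k^{-1/2}+\Delta\log^7n\big),
\]
where $C$ depends only on $A$, $\rho$ and $m$. If $M<b$, the same bound holds for $\E[|\hat\theta-\theta|\wedge1]$, with $C$ depending only on $A$, $\rho$ and $\pi$.
\end{thm}

For example, let $\rho=1$, and let the scedasis be constant on blocks. The rate $k^{-1/2}$ then holds uniformly over all block effects with
\[
\frac{\max_tc_t}{\min_tc_t}\le\frac{b}{\sqrt k\,\log^7n}.
\]

\begin{thm}\label{thm:clt}
Let $(U_t)$ be a fixed sequence satisfying Condition~\ref{c:dep}. Suppose that Condition~\ref{c:tail} holds on each of the $G$ groups, where $\varphi$ may differ between groups. Let $\Delta$ be the average of the values \eqref{eq:delta} of the groups. Assume that, as $n\to\infty$,
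\begin{equation}\label{eq:rates}
G\to\infty,\qquad \sqrt k\,(\Delta+K^{-1})\log^7n\to0 .
\end{equation}
Then there is a bounded sequence of covariance matrices $\Gamma_n$ such that the bounded Lipschitz distance between the law of $\sqrt k(\hat\psi-\psi)$ and $\mathcal N(0,\Gamma_n)$ tends to zero. Moreover, $\hat\Gamma-\Gamma_n\to0$ in probability.
\end{thm}

If $k$ grows at least like a power of $n$, then $K\asymp k^{2/3}$ meets the requirements on $G$ and $K$. The scedasis is not assumed to converge in any sense, so $\Gamma_n$ need not converge. With $z_\alpha$ the standard normal $(1-\alpha/2)$-quantile, the interval $\hat\psi_j\pm z_\alpha(\hat\Gamma_{jj}/k)^{1/2}$ has asymptotic coverage $1-\alpha$ if $(\Gamma_n)_{jj}$ stays away from zero. Without that proviso, adding any fixed positive number to $\hat\Gamma_{jj}$ gives asymptotic coverage at least $1-\alpha$.

We turn to lower bounds. A \emph{model} is a law of $X_1,\dots,X_n$, $n=kb$, that satisfies Conditions~\ref{c:dep} and~\ref{c:tail} with $\rho=1$. A \emph{top-$r$ statistic} is a function of the $r$ largest values in each of the $k$ blocks.

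\begin{thm}\label{thm:top}
Fix $r\ge2$, let $A$ be sufficiently large in terms of $r$, and let $k\to\infty$ with $k=o(b)$.
\begin{enumerate}
\item[(a)] Let $a\in(0,1)$. There are stationary models $P_n$ with $\pi(1)=a$ such that all top-$r$ tests $\phi_n$ satisfy
\[
\liminf_{n\to\infty}\Big\{P_n(\phi_n=0)+\sup_QQ(\phi_n=1)\Big\}\ge1 .
\]
Here $Q$ ranges over the models with independent observations whose scedasis is constant on blocks and satisfies $\max c_t/\min c_t\le k^{2/a}$.
\item[(b)] For all top-$r$ estimators $\tilde\pi_n$ and all $x>0$,
\[
\liminf_{n\to\infty}\ \sup_PP\big(\sqrt k\,|\tilde\pi_n-\pi(1)|>x\big)\ge\tfrac12 .
\]
Here $P$ ranges over the models whose scedasis is constant on blocks and satisfies $\max c_t/\min c_t\le2$.
\end{enumerate}
\end{thm}

By Theorem~\ref{thm:risk}, $\hat\pi(1)$ attains the rate $k^{-1/2}$ uniformly over the models in (a) if $b\ge k^{2/a+1/2}\log^7n$, and over those in (b) if $b\ge\sqrt k\log^7n$.

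Finally, for $\rho=1$ the dependence on $\Delta$ in Theorem~\ref{thm:risk} is optimal up to the logarithmic factor, even if all dates are used.

\begin{thm}\label{thm:delta}
Let $A$ exceed a suitable absolute constant, and let $1/b\le\eps\le1/2$. For every estimator $\tilde\pi$ based on $X_1,\dots,X_n$, there is a model with $\Delta\le16\eps$ under which $\PP(|\tilde\pi-\pi(1)|\ge\eps/4)\ge3/8$.
\end{thm}

\section{Proofs of the main results}\label{sec:proofs}

Put $H(m)=h(1)+\dots+h(m)$, and define $\hat H(m)$ likewise from $\hat h$.

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By enlarging $C$, we may assume $m\le2\log^2n$. Theorem~\ref{thm:spac} with $K=k$ gives
\[
\E|\hat H(j)-H(j)|\le C(k^{-1/2}+\Delta\log^7n),\qquad j\le(b-1)\wedge2\log^2n,
\]
with $C$ independent of $j$. By \eqref{eq:rec}, $\pi(m)$ is a polynomial in $H(1),\dots,H(m)$. These numbers lie in $[0,m]$, and the polynomial is Lipschitz on $[-1,m+1]^m$. This proves the first assertion. By Lemma~\ref{lem:euler}, $\log\hat\theta-\log\theta$ is a convex combination of the errors $\hat H(j)-H(j)$, $j\le M$, plus a term $O(1/n)$. The second assertion follows.
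\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Since $\Delta\ge1/b$, condition \eqref{eq:rates} implies $b\ge\log^7n$ eventually. Hence $M<b$ and $G\beta(b)\to0$. The joint law of the groups is within total variation distance $G\beta(b)$ of the product of their laws, so we may treat them as independent.

Theorem~\ref{thm:spac} and Lemma~\ref{lem:euler} give $K(\hat\eta_g-\eta)=Z_g+B_g$, where $\E Z_g=0$, $\E|Z_g|^4\le CK^2$ and
\begin{equation}\label{eq:Bsmall}
k^{-1/2}\sum_g\E|B_g|\le C\sqrt k\,(\Delta+K^{-1})\log^7n\to0 .
\end{equation}
The matrices $\Sigma_n=k^{-1}\sum_g\Cov(Z_g)$ are bounded, and $k^{-2}\sum_g\E|Z_g|^4\le C/G$. By Lyapunov's theorem, $\sqrt k(\bar\eta-\eta)$ converges weakly to $\mathcal N(0,\Sigma)$ along every subsequence on which $\Sigma_n\to\Sigma$. The delta method gives the first assertion, with $\Gamma_n=\Phi'(\eta)\Sigma_n\Phi'(\eta)^\top$.

Next,
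\[
\hat\Sigma=\frac1k\sum_g(Z_g+B_g)(Z_g+B_g)^\top-K(\bar\eta-\eta)(\bar\eta-\eta)^\top .
\]
The last term is $O_\PP(1/G)$. The entries of $k^{-1}\sum_gZ_gZ_g^\top-\Sigma_n$ are centred with variance $O(1/G)$. By \eqref{eq:Bsmall}, $k^{-1}\sum_g|B_g|^2\le k^{-1}(\sum_g|B_g|)^2=o_\PP(1)$, and the mixed terms are handled by the Cauchy--Schwarz inequality. Thus $\hat\Sigma-\Sigma_n=o_\PP(1)$, which gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
Let $S_a$ be positive stable, with $\E e^{-tS_a}=e^{-t^a}$, so that $S_1=1$. We use the models $P_{a,\nu}$ of Lemma~\ref{lem:stable}. Up to an error $O(k/b)=o(1)$ in total variation, their top-$r$ data are obtained from independent variables $\nu_i^{1/a}S_{a,i}$ by a randomization that does not depend on $(a,\nu)$.

(a) Let $P_n=P_{a,\nu}$ with $\nu\equiv1$. Compare it with the mixture of the models $P_{1,\nu}$ over independent $\nu_i\sim S_a$. In both cases the underlying variables are independent copies of $S_a$, so the laws of the top-$r$ data are at distance $o(1)$. Moreover, $\PP(S_a>x)=O(x^{-a})$, and all negative moments of $S_a$ are finite. Hence $\max\nu_i\le k^{3/(2a)}$ and $\min\nu_i\ge k^{-1/(2a)}$ with probability tending to one. This proves (a).

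(b) Let $g$ be bounded on $[1,2]$ with $\int g=0$. For small $|\eps|$, let $\nu$ have density $1+\eps g$, let $a=1/2+\eps$, and let $Q_\eps$ be the law of $\Theta=\nu^{1/a}S_a$. We show that the Fisher information of $(Q_\eps)$ at zero can be made arbitrarily small by the choice of $g$.

By the representation of \citet{Kan75}, we may write $\log\Theta=\mu_a(\nu,\omega)+(1/a-1)\Xi$. Here $\Xi$ is standard Gumbel, $\omega$ is an angle uniformly distributed on $(0,\pi)$, the variables $\nu,\omega,\Xi$ are independent, and
\[
\mu_a(\nu,\omega)=\frac1a\log\frac{\nu}{\sin\omega}+\log\sin(a\omega)+\frac{1-a}a\log\sin((1-a)\omega).
\]
Near $a=1/2$ we have $|\partial_a\mu_a|\le C(1+|\log\sin\omega|)$, which is square integrable. So the root density of $(\nu,\omega,\log\Theta)$ is continuously differentiable in $\eps$, and its Fisher information is finite and continuous. This implies differentiability in quadratic mean \citep[Lemma~7.6]{vdV98}. That property passes to any statistic, and the score is replaced by its conditional expectation \citep[Proposition~A.5.5]{BKRW93}. Hence $(Q_\eps)$ has a score of the form
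\[
s_0(\Theta)+\E[g(\nu)\mid\Theta]
\]
at zero, where $s_0$ does not depend on $g$ and lies in the space $L^2_0(Q_0)$ of centred square integrable functions.

The functions $\E[g(\nu)\mid\Theta]$ are dense in $L^2_0(Q_0)$. Indeed, if $f\in L_0^2(Q_0)$ is orthogonal to all of them, then $\E[f(\Theta)\mid\nu]=0$ for almost all $\nu\in[1,2]$. For $a=1/2$, the conditional density of $\Theta$ is proportional to $s^{-3/2}e^{-\nu^2/(4s)}$. Uniqueness of Laplace transforms gives $f=0$.

Thus the information $J_g$ can be made arbitrarily small. For $\eps=3x/\sqrt k$, subadditivity of the squared Hellinger distance bounds the total variation distance between $Q_\eps^{\otimes k}$ and $Q_0^{\otimes k}$ by $3x\sqrt{J_g}/2+o(1)$. The same bound holds for the top-$r$ data under the two corresponding mixtures of the models $P_{a,\nu}$. Their values of $\pi(1)$ differ by $3x/\sqrt k$. The two probabilities of an error exceeding $x/\sqrt k$ therefore sum to at least $1-3x\sqrt{J_g}/2-o(1)$. Let $J_g\to0$.
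\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Let $X_t=\gamma_t/\min(E_{t-1},E_t)$. All variables $E_t,\gamma_t$ are independent, the $E_t$ are standard exponential, and $\PP(\gamma_t=2)=\eps=1-\PP(\gamma_t=1)$. This sequence is stationary and $1$-dependent. At level $1/v$, the probability of an exceedance at time $0$ followed by none at times $1,\dots,d$ is $v\E(\gamma_0\vee\gamma_1)+O(dv^2)$. With exactly one further exceedance it is $v\E(\gamma_0\wedge\gamma_1)+O(dv^2)$, and with more it is $O(dv^2)$. So this is a model with $\Delta=1/b$ and
\[
\pi(1)=\frac{\E|\gamma_0-\gamma_1|}{\E(\gamma_0\vee\gamma_1)}=\frac{2\eps(1-\eps)}{1+2\eps-\eps^2}\ge\frac\eps2 .
\]
Conditionally on $\gamma=(\gamma_t)$, it is a model with $\pi(1)=0$ and $c_t=2\gamma_t$. Its value $\Delta(\gamma)$ has mean at most $2/b+2\eps\le4\eps$, so $\PP(\Delta(\gamma)>16\eps)\le1/4$.

If $\PP(\tilde\pi\ge\eps/4)\le5/8$, the stationary model has the required property. Otherwise, some $\gamma$ with $\Delta(\gamma)\le16\eps$ satisfies $\PP(\tilde\pi\ge\eps/4\mid\gamma)\ge3/8$.
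\end{proof}

\section{On sums of logarithmic rank spacings}\label{sec:spac}

In this section and the next, we consider one stretch of $K$ consecutive blocks with $Kb\le n$, and take ranks within it. Conditions~\ref{c:dep} and~\ref{c:tail} are in force. We write $\ell=\log n$, and $C$ denotes constants depending only on $A$ and $\rho$.

\begin{thm}\label{thm:spac}
For $1\le m\le(b-1)\wedge2\ell^2$,
\[
\sum_{i=1}^K\Big\{\log\frac{R_{i,m+1}}{R_{i,1}}-H(m)\Big\}=Z+B,
\]
where $Z$ and $B$ are functions of the observations in the stretch, and
\[
\E Z=0,\qquad \E Z^4\le CK^2,\qquad \E|B|\le C\big\{K\Delta\ell^7+\min(\sqrt K,\ell^4)\big\}.
\]
\end{thm}

The proof uses two lemmas. Put $V_t=\varphi(X_t)$ and $p_t(v)=\PP(V_t\le v)$. Then $p_t$ is continuous, and $\{V_t\le v\}=\{U_t\le p_t(v)\}$ almost surely. For a set $J$ of times in the stretch, let
\[
N_J(v)=\sum_{t\in J}\I(V_t\le v),\qquad \Lambda_J(v)=\E N_J(v),
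\]
and let $V_{J,j}$ be the $j$th smallest of the $V_t$, $t\in J$. We abbreviate $N_i=N_{I_i}$, $\Lambda_i=\Lambda_{I_i}$ and $T_{i,j}=V_{I_i,j}$. For the whole stretch we write $\Lambda$ and $V_{(j)}$.

\begin{lem}[Moments]\label{lem:mom}
For every $J$, we have $\Var N_J(v)\le C\Lambda_J(v)$. For $1\le j\le|J|$,
\[
\E\log^4\frac{\Lambda_J(V_{J,j})}j\le\frac C{j^2},\qquad \E\log^8\frac{\Lambda_J(V_{J,j})}j\le C .
\]
\end{lem}

\begin{lem}[Compound Poisson approximation]\label{lem:cp}
If $0<s\le1/\delta_i$, then
\[
\sum_{m\ge0}\big|\PP(N_i(s/\lambda_i)=m)-p^{(s)}(m)\big|\le C\big\{\ell^2(1+s)(s\delta_i)^\rho+n^{-8}\big\}.
\]
\end{lem}

\section{Proofs for Section~\ref{sec:spac}}\label{sec:spacproof}

Throughout, $d=\lceil10A\ell\rceil$, so that $\beta(d)\le Ae^{-d/A}\le An^{-10}$.

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Consider the joint cumulant of the indicators $\I(V_t\le v)$ at times $t_1\le\dots\le t_q$, where $2\le q\le6$. Let $p$ be the largest of their means, and let $g$ be the largest gap between consecutive times. The cumulant is $O(p)$. If $g\ge1$, there are two further bounds. First, the cumulant would vanish if the two sides of the gap were independent, so it is $O(\beta(g))$. Second, every term in its expansion into moments is either a product of at least two moments or the full joint moment. By Condition~\ref{c:dep}(ii), it is therefore $O(pe^{-g/A}+p^{1+\rho})$.

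Since $\min(x,p^{1+\rho})\le p\,x^{\rho/(1+\rho)}$, the cumulant is at most $Cpe^{-g/C}$ in absolute value. Bound $p$ by $\sum_up_{t_u}(v)$, and note that each time belongs to at most $C(g+1)^5$ tuples with largest gap $g$. It follows that the cumulants of $N_J(v)$ up to order six are $O(s)$, where $s=\Lambda_J(v)$. This gives the variance bound and
\[
\E\{N_J(v)-s\}^6\le C(s+s^3).
\]

For $0<s<|J|$, let $v$ be the largest solution of $\Lambda_J(v)=s$. Then $\Lambda_J(V_{J,j})\le s$ if and only if $N_J(v)\ge j$. Also, $\Lambda_J(V_{J,j})\le|J|$ always. Markov's inequality with $s=je^{\pm x}$ yields
\[
\PP\Big(\Big|\log\frac{\Lambda_J(V_{J,j})}j\Big|>x\Big)\le
\begin{cases}C(jx^2)^{-3},&0<x\le1,\\ Cj^{-3}e^{-x},&x>1.\end{cases}
\]
Integration in $x$ gives both moment bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cp}]
Label the times in the block $1,\dots,b$. Put $v=s/\lambda_i$, $p_t=p_t(v)$ and $\eps=s\delta_i\le1$. By Condition~\ref{c:tail} and \eqref{eq:delta},
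\begin{equation}\label{eq:pt}
p_t\le C\eps,\quad \sum_tp_t\le Cs,\quad \sum_t|p_t-c_tv|\le As\eps^\rho,\quad v\sum_{t<b}|c_{t+1}-c_t|\le\eps .
\end{equation}
Identify signed measures on the nonnegative integers with their generating functions, and let $\|\cdot\|$ be the sum of the absolute values of the coefficients. This norm is submultiplicative. Let $N_{t:u}$ count the exceedances at times $t,\dots,u$, and put $f_t(x)=\E x^{N_{t:b}}$ and $f_{b+1}=1$. Then
\[
f_t(x)-f_{t+1}(x)=(x-1)\E\big[\I(U_t\le p_t)\,x^{N_{t+1:b}}\big].
\]
For $t\le b-2d$, we modify the expectation in five steps.
\begin{enumerate}
\item Delete the exceedances at times $t+d+1,\dots,t+2d$. The error in norm is at most $Cd\{p_t\eps+\beta(d)\}$.
\item Factorize across the resulting gap. The error is at most $2\beta(d)$.
\item Replace the second factor $f_{t+2d+1}$ by $f_{t+1}$. The error is at most $Cdp_t\eps$.
\item In the first factor, replace the thresholds $p_{t+1},\dots,p_{t+d}$ by $p_t$. The error is at most $2\sum_{u=1}^d|p_{t+u}-p_t|$.
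\item Replace the first factor by $p_t\theta\sum_m\bar\pi(m)x^m$. By Condition~\ref{c:dep}(iii), the error is at most $Cp_t(n^{-10}+d\eps^\rho)$.
\end{enumerate}
Since $(x-1)\sum_m\bar\pi(m)x^m=\Pi(x)-1$, we obtain
\[
f_t=f_{t+1}\{1+\theta p_t(\Pi-1)\}+e_t ,
\]
where $\|e_t\|$ is at most twice the sum of the five errors. For the remaining $t$, the same equation holds with $\|e_t\|\le4p_t$. By \eqref{eq:pt},
\[
\sum_t\|e_t\|\le C(ds\eps^\rho+d^2\eps+n^{-8}).
\]
The factors in braces have norm one. Hence $f_1$ differs from their product by at most $\sum_t\|e_t\|$. This product is the law of a sum of independent $\pi$-distributed variables, whose number is a sum of independent Bernoulli variables with means $\theta p_t$. Replacing each Bernoulli variable by a Poisson variable with the same mean costs at most $2\sum_tp_t^2\le Cs\eps$. Replacing $\sum_tp_t$ by $s$ costs at most $2As\eps^\rho$. The resulting law is $p^{(s)}$.
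\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spac}]
After rescaling $\varphi$, we may assume $\sum_i\lambda_i=1$. Put
\[
z=8\ell^2/\theta,\qquad v_i=z/\lambda_i,\qquad L(j)=\log\{j/\Lambda(V_{(j)})\},
\]
and note that $m+1\le z\le C\ell^2$.

\emph{Step 1: Truncation.} Call block $i$ \emph{good} if $A(z\delta_i)^\rho\le1/2$. Each summand in the theorem is $O(\ell)$, because ranks are at most $n$ and $H(m)\le1+\log m$. At most $CK\Delta\ell^2$ blocks are not good, so their contribution can be put into $B$. From now on, all sums over $i$ run over good blocks.

For a good block and $0<v\le v_i$, every $t$ in the stretch satisfies $c_tv\le z\delta_i$. Therefore
\begin{equation}\label{eq:lin}
\Big|\frac{\Lambda(v)}v-1\Big|\vee\Big|\frac{\Lambda_i(v)}{\lambda_iv}-1\Big|\le A(z\delta_i)^\rho\le\frac12 .
\end{equation}
Let $\mathcal E_i=\{1/n\le\lambda_iT_{i,1},\ \lambda_iT_{i,m+1}\le z\}$. A Poisson tail bound gives
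\begin{equation}\label{eq:ptail}
\sum_{j\le m}p^{(s)}(j)\le2^me^{-\theta s/2},
\end{equation}
which is at most $1/n$ for $s=z$. By Lemma~\ref{lem:cp}, \eqref{eq:lin} and $\delta_i\ge1/n$, we get $\PP(\mathcal E_i^c)\le C\ell^6\delta_i^\rho$.

Let $\tau_{i,j}$ be the point of $[1/n,z]$ nearest to $\lambda_iT_{i,j}$, and put
\[
D_i=\log\frac{\tau_{i,m+1}}{\tau_{i,1}},\qquad W_i=\I_{\mathcal E_i}\{L(R_{i,m+1})-L(R_{i,1})\}.
\]
Since $V_{(R_{i,j})}=T_{i,j}$, we have $\log R_{i,j}=\log\Lambda(T_{i,j})+L(R_{i,j})$. Use \eqref{eq:lin} on $\mathcal E_i$ and the bound $O(\ell)$ on its complement. This gives
\begin{equation}\label{eq:trunc}
\E\Big|\log\frac{R_{i,m+1}}{R_{i,1}}-D_i-W_i\Big|\le C\ell^7\delta_i^\rho .
\end{equation}

\emph{Step 2: The spacings $D_i$.} By Fubini's theorem,
\[
\E D_i=\int_{1/n}^z\PP(1\le N_i(s/\lambda_i)\le m)\,\frac{ds}s .
\]
Compare this with the integral for $H(m)$ given by \eqref{eq:h}. Use Lemma~\ref{lem:cp} on $[1/n,z]$, the bound $1-p^{(s)}(0)\le s$ below $1/n$, and \eqref{eq:ptail} above $z$. We obtain
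\begin{equation}\label{eq:Dbias}
|\E D_i-H(m)|\le C\ell^6\delta_i^\rho .
\end{equation}

For $j\le m+1$, \eqref{eq:lin} and the monotonicity of $\Lambda_i$ give
\[
|\log(\tau_{i,j}/j)|\le|\log\{\Lambda_i(T_{i,j})/j\}|+\log2 .
\]
Hence $\|D_i-\E D_i\|_8\le C$ by Lemma~\ref{lem:mom}, uniformly in $m$. The variable $D_i$ depends only on block $i$. By Davydov's covariance inequality, a joint cumulant of at most four of the centred variables is $O(\beta(g)^{1/2})$, where $g\ge1$ is the largest gap between their indices. The second and fourth cumulants of their sum are therefore $O(K)$, and
\begin{equation}\label{eq:Dmom}
\Big\|\sum_i(D_i-\E D_i)\Big\|_4\le C\sqrt K .
\end{equation}

\emph{Step 3: The size of the rank errors.} For fixed $j$, the ranks $R_{i,j}$ are at most $K$ distinct integers, whatever the scedasis. By H\"older's inequality,
\[
\sum_i|L(R_{i,j})|\le\sum_{u\le K}|L(u)|+K^{3/4}\Big(\sum_{K<u\le Kb}L(u)^4\Big)^{1/4}.
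\]
Lemma~\ref{lem:mom} gives $\|L(u)\|_4\le Cu^{-1/2}$, and hence
\begin{equation}\label{eq:Wmom}
\Big\|\sum_iW_i\Big\|_4\le C\sqrt K .
\end{equation}

\emph{Step 4: The mean of the rank errors.} Fix a good block $i$ and $j\in\{1,m+1\}$, and write $T=T_{i,j}$. Let $J$ consist of the times in the stretch at distance more than $d$ from $I_i$. At most $2d$ times lie outside $I_i\cup J$. Except on an event of probability at most $Cdz\delta_i$, none of them has $V_t\le v_i$. In that case, on $\mathcal E_i$, the rank $R_{i,j}$ equals $j$ plus the number of observations in $J$ that are ranked ahead of $T$.

The joint law of the observations in $I_i$ and in $J$ is within total variation distance $3\beta(d)$ of the product of their laws. Under the product law, ties between the two sets have probability zero. On $\mathcal E_i$ we have $1/(2n)\le\Lambda(T)\le n$, so all logarithms involved are $O(\ell)$. Consequently,
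\[
\big|\E[\I_{\mathcal E_i}L(R_{i,j})]-\E[\I_{\mathcal E_i}q(T)]\big|\le C\ell^4\delta_i,
\]
where
\[
q(v)=\E\log Y(v),\qquad Y(v)=\frac{j+N_J(v)}{\Lambda(v)}\ge\frac1n .
\]

For $v\le v_i$ we have $0\le\Lambda(v)-\Lambda_J(v)\le\frac32(\lambda_i+2dc^*)v_i\le Cz$. Thus $|\E Y(v)-1|\le Cz/\Lambda(v)$. Also, $\Var Y(v)\le C/\Lambda(v)$ by Lemma~\ref{lem:mom}. Since $|\log y-(y-1)|\le C\ell(y-1)^2$ for $y\ge1/n$, it follows that $|q(v)|\le C\ell z/\Lambda(v)$ if $\Lambda(v)\ge z$. Together with \eqref{eq:lin} and the bound $O(\ell)$, this shows that
\[
|q(T)|\le C\ell\min(1,z/T)\quad\text{on }\mathcal E_i .
\]
Now $\PP(T\le v)\le\Lambda_i(v)\le(1+A)\lambda_iv$ for all $v$. Moreover, $\lambda_i\ge c^*\ge1/n$, because $\delta_i\le1$. Therefore
\[
\E\min(1,z/T)\le\int_0^1\min(1,C\lambda_iz/u)\,du\le C\lambda_iz\ell .
\]
We conclude that $|\E W_i|\le C\ell^4(\lambda_i+\delta_i)$. Since the $\lambda_i$ sum to at most one, this and \eqref{eq:Wmom} give
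\begin{equation}\label{eq:Wbias}
\Big|\sum_i\E W_i\Big|\le C\big\{K\Delta\ell^4+\min(\sqrt K,\ell^4)\big\}.
\end{equation}

Finally, put $Z=\sum_i(D_i+W_i-\E D_i-\E W_i)$. The bound on $Z$ follows from \eqref{eq:Dmom} and \eqref{eq:Wmom}. The bound on $B$ follows from \eqref{eq:trunc}, \eqref{eq:Dbias} and \eqref{eq:Wbias}.
\end{proof}

\appendix
\section{Auxiliary lemmas}

\begin{lem}\label{lem:euler}
Under Condition~\ref{c:dep}, there is $c>0$, depending on $\pi$, such that
\[
2^{-M}\sum_{j=0}^M\binom Mj\sum_{m=1}^j\Big\{h(m)-\frac1m\Big\}=\log\theta+O(e^{-cM}),\qquad M\to\infty .
\]
\end{lem}

\begin{proof}
Let $q$ be the greatest common divisor of the support of $\pi$. The function $\Pi$ is analytic on a disc of radius greater than one. In the closed unit disc, the zeros of $1-\Pi$ are the $q$th roots of unity, and they are simple. So $f(x)=\{1-\Pi(x)\}/(1-x^q)$ has an analytic logarithm on a disc of radius greater than one. For $|x|<1$,
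\[
\sum_{m\ge1}\Big\{h(m)-\frac1m\Big\}x^m=-\log\frac{1-\Pi(x)}{1-x}
=-\log f(x)-\sum_{\zeta^q=1,\ \zeta\ne1}\log(1-\zeta x).
\]
The series converges at $x=1$, and by Abel's theorem its sum is $-\log\Pi'(1)=\log\theta$. The remainder after $j$ terms is
\[
O(e^{-cj})+\sum_{\zeta^q=1,\ \zeta\neq1}\int_0^1\frac{\zeta(\zeta x)^j}{1-\zeta x}\,dx .
\]
Binomial averaging replaces $y^j$ by $\{(1+y)/2\}^M$. Both $(1+e^{-c})/2$ and $\max_{0\le x\le1}|1+\zeta x|/2$ are less than one, which proves the claim.
\end{proof}

The next lemma realizes, in a time series, the representation of a stable mixture of Poisson laws as a compound Poisson law \citep{SvH79}.

\begin{lem}\label{lem:stable}
Fix $r\ge2$. For $a\in(0,1]$ and $\nu\in(0,\infty)^k$ there is a model $P_{a,\nu}$, with $A$ depending only on $r$, that has the following properties.
\begin{enumerate}
\item[(i)] We have $\pi(1)=a$, and $c_t$ is proportional to $\nu_i$ for $t\in I_i$. The observations are stationary if $\nu$ is constant, and independent if $a=1$.
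\item[(ii)] Up to a total variation error $C_rk/b$, the reciprocals of the $r$ largest values in the blocks $i=1,\dots,k$ are distributed as the first $r$ points of independent mixed Poisson processes with rates $\nu_i^{1/a}S_{a,i}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $a<1$, let $\gamma$ be gamma distributed with shape $1-a$, and let $0=\Gamma_0<\Gamma_1<\cdots$ be the arrival times of an independent unit Poisson process. Put $w_j=(1+\Gamma_j/\gamma)^a$ for $0\le j<r$, and $w_j=\infty$ for $j\ge r$. For $a=1$, put $w_0=1$ and $w_j=\infty$ for $j\ge1$. Take independent copies $(w_{t,j})_j$, independent standard exponential variables $E_t$, and set
\[
Y_t=\min_{0\le j<r}E_{t-j}w_{t-j,j},\qquad X_t=\{\nu_i/(bY_t)\}^{1/a}\quad(t\in I_i).
\]

Define $\pi$ by $\bar\pi(j)=\E(1/w_j)$, and put $1/\theta=\sum_j\bar\pi(j)\in[1,r]$. For $a<1$, the variable $\gamma/(\gamma+\Gamma_1)$ has density $(1-a)x^{-a}$ on $(0,1)$. Hence $\pi(1)=a$, which also holds for $a=1$. In what follows, all constants depend only on $r$. We have $\PP(Y_0\le y)=y/\theta+O(y^2)$. This gives Condition~\ref{c:tail} with $\varphi(x)=x^{-a}$ and $c_t=\nu_i/(\theta b)$.

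The sequence $(Y_t)$ is $(r-1)$-dependent. So, for large $A$, only part (iii) of Condition~\ref{c:dep} needs checking, and only for $d\ge r$ and small levels. The probability that $Y_0\le y$ and that two of the $E_t$, $-r<t\le d$, are at most $y$ is $O(dy^2)$. If only $E_{-j}$ is at most $y$, then time $0$ is an exceedance followed by exactly $m$ others if and only if
\[
E_{-j}w_{-j,j+m}\le y<E_{-j}w_{-j,j+m+1}.
\]
This event has probability $y\pi(j+m+1)+O(y^2)$, and it is empty for $j+m\ge r$. Summing over $j$ and dividing by $\PP(Y_0\le y)$ verifies the condition. This proves (i).

For (ii), realize $E_t$ as the first point of a unit Poisson process attached to time $t$, and give every point an independent mark $(w_j)_j$. Pool these processes over $t\in I_i$ and multiply the points by $b/\nu_i$. The result is a marked Poisson process of rate $\nu_i$. Replace each of its points $v$ by the cluster of finite values $(vw_j)^{1/a}$, and call the resulting process $\xi_i$. The $\xi_i$ are independent.

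Consider the $r$ smallest Poisson points attached to $I_i$ and the $r-1$ preceding times. Their times are independent and uniform. With probability $1-O(1/b)$, these times lie in $I_i$, at distance at least $r$ from its ends and from each other. Since all $w_j\ge1$, the $r$ smallest values of $1/X_t$, $t\in I_i$, are then the first $r$ points of $\xi_i$. This proves (ii) for $a=1$.

For $a<1$, write $\nu_i^{1/a}S_a$ as the sum of the points $s$ of a Poisson process with intensity $\nu_ia\,s^{-1-a}ds/\Gamma(1-a)$. The mixed Poisson process is the superposition of independent Poisson processes with these rates $s$. Let $y$ be the first arrival of the process with rate $s$. The pairs $(y,\gamma)$, where $\gamma=sy$, form a Poisson process with intensity
\[
\nu_iay^{a-1}\,dy\ \frac{\gamma^{-a}e^{-\gamma}}{\Gamma(1-a)}\,d\gamma .
\]
So the points $v=y^a$ have rate $\nu_i$, and the later arrivals are $y(1+\Gamma_j/\gamma)$. Keeping only the first $r$ arrivals of each component gives a copy of $\xi_i$, and it does not change the first $r$ points of the superposition.
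\end{proof}

\begin{thebibliography}{99}

\bibitem[Berghaus and B\"ucher(2018)]{BB18}
Berghaus, B. and A. B\"ucher (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. \emph{Ann. Statist.} 46, 2307--2335.

\bibitem[Bickel et al.(1993)]{BKRW93}
Bickel, P. J., C. A. J. Klaassen, Y. Ritov and J. A. Wellner (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

\bibitem[B\"ucher and Haufs(2025)]{BH25}
B\"ucher, A. and E. Haufs (2025). Extreme value analysis based on blockwise top-two order statistics. arXiv:2502.15036.

\bibitem[B\"ucher and Jennessen(2020)]{BJ20}
B\"ucher, A. and T. Jennessen (2020). Method of moments estimators for the extremal index of a stationary time series. \emph{Electron. J. Stat.} 14. arXiv:1912.08584.

\bibitem[B\"ucher and Jennessen(2022)]{BJ22}
B\"ucher, A. and T. Jennessen (2022). Statistical analysis for stationary time series at extreme levels: new estimators for the limiting cluster size distribution. \emph{Stochastic Process. Appl.} 149. arXiv:2011.04733.

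\bibitem[B\"ucher and Jennessen(2024)]{BJ24}
B\"ucher, A. and T. Jennessen (2024). Statistics for heteroscedastic time series extremes. \emph{Bernoulli} 30. arXiv:2204.09534.

\bibitem[Einmahl et al.(2016)]{EHZ16}
Einmahl, J. H. J., L. de Haan and C. Zhou (2016). Statistics of heteroscedastic extremes. \emph{J. R. Stat. Soc. B} 78, 31--51.

\bibitem[Feller(1943)]{Fel43}
Feller, W. (1943). On a general class of ``contagious'' distributions. \emph{Ann. Math. Statist.} 14, 389--400.

\bibitem[Goldie(1991)]{Gol91}
Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 126--166.

\bibitem[Greenwood et al.(1982)]{GOT82}
Greenwood, P., E. Omey and J. L. Teugels (1982). Harmonic renewal measures. \emph{Z. Wahrsch. Verw. Gebiete} 59, 391--409.

\bibitem[Hahn(1994)]{Hah94}
Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. \emph{Rev. Econom. Stud.} 61, 607--629.

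\bibitem[Hsing(1991)]{Hsi91}
Hsing, T. (1991). Estimating the parameters of rare events. \emph{Stochastic Process. Appl.} 37, 117--139.

\bibitem[Hsing et al.(1988)]{HHL88}
Hsing, T., J. H\"usler and M. R. Leadbetter (1988). On the exceedance point process for a stationary sequence. \emph{Probab. Theory Related Fields} 78, 97--112.

\bibitem[Kanter(1975)]{Kan75}
Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. \emph{Ann. Probab.} 3, 697--707.

\bibitem[Northrop(2015)]{Nor15}
Northrop, P. J. (2015). An efficient semiparametric maxima estimator of the extremal index. \emph{Extremes} 18, 585--603.

\bibitem[Perfekt(1994)]{Per94}
Perfekt, R. (1994). Extremal behaviour of stationary Markov chains with applications. \emph{Ann. Appl. Probab.} 4, 529--548.

\bibitem[Ridder(1990)]{Rid90}
Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. \emph{Rev. Econom. Stud.} 57, 167--181.

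\bibitem[Robert(2009)]{Rob09}
Robert, C. Y. (2009). Inference for the limiting cluster size distribution of extreme values. \emph{Ann. Statist.} 37, 271--310.

\bibitem[Steutel and van Harn(1979)]{SvH79}
Steutel, F. W. and K. van Harn (1979). Discrete analogues of self-decomposability and stability. \emph{Ann. Probab.} 7, 893--899.

\bibitem[van der Vaart(1998)]{vdV98}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
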